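# Which harvesting costs make (S−s) policies optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the harvesting of a renewable resource with concave growth, a set-up cost $K$, a price $p$ and a nonincreasing marginal cost $g$. Ermon, Conrad, Gomes and Selman proved that an $(S-s)$ policy is optimal in the worst case when $g$ is almost constant on the scale of $K$. We replace their hypothesis with a weaker one, and extend the conclusion to expected, risk averse and distributionally robust criteria.

We then determine exactly which costs need no restriction on $K$. Let $\chi(u)=e^u(p-g(e^u))^+$. In the worst case, $(S-s)$ policies are always optimal if and only if $\chi$ is log-concave. For general criteria, they are always optimal if and only if $\chi$ is the integral of a log-concave function. For $g(x)=cx^{-b}$, the first condition holds for every $b>0$ and the second exactly for $b\le1$. The results cover the Pacific Halibut model, which lies outside the earlier theorem.

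## 1 Introduction

The manager of a renewable resource must decide both when to harvest and how much to leave. When each harvest carries a fixed cost, a natural answer is an $(S-s)$ policy: wait until the stock exceeds $s$, then reduce it to $S$. Such a rule is easy to compute and to enforce, so it is useful to know when nothing is lost by adopting it.

The classical tools come from inventory control. They include the $K$-convexity of Scarf [10], the unimodality argument of Veinott [12] and the quasi-$K$-convexity of Porteus [7]. Jaquette [3] carried the inventory analogy over to population control with linear costs, and Reed [8] and Spulber [11] developed it for harvesting. Without a set-up cost, Reed [9] gave sufficient conditions for constant escapement to be optimal, with applications to power law costs. For diffusions, Liu and Zervos [5] solved the corresponding impulse control problem under a unimodality assumption that couples growth and profit.

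The closest work is that of Ermon, Conrad, Gomes and Selman [1], who treat the problem as a game against nature and later considered a risk sensitive version [2]. Their Theorem 1 gives an optimal $(S-s)$ policy for nondecreasing concave growth, provided that

$$\tau:=\int_0^m\bigl(g(x)-g(m)\bigr)\,dx<K\,\frac{1-\alpha}{\alpha}.\tag{1}$$

Here $m$ is the maximum stock and $\alpha$ is the discount factor. Condition (1) is restrictive. For any nonconstant $g$ it fails when $K$ is small or $\alpha$ is close to one. It always fails for the standard cost $g(x)=c/x$, and also for the cost fitted to the halibut fishery in [1].

The restriction arises because a decreasing marginal cost makes revenue convex, while $K$-concavity compares the value function with straight lines. In this paper we compare it with rescaled copies of the revenue function instead. This leads to three results.

- Theorem 1 replaces $\alpha\tau$ by a quantity that is never larger, and that can vanish even when $\tau=\infty$. It allows time dependent growth and arbitrary sets of shock distributions.
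- Theorem 2 shows that, in the worst case game, this quantity determines the critical set-up cost up to a factor $1/(1-\alpha)$. It also characterizes the costs for which $(S-s)$ policies are always optimal.
- Theorem 3 gives the corresponding characterization for general criteria, including expected revenue.

We are not aware of earlier necessary and sufficient conditions of this kind. Neither characterization assumes that $g$ is smooth.

## 2 MDP Formulation

The stock lies in $[0,m]$, and stages are indexed by the number $n$ of periods left. The manager observes the stock $x$ and chooses an escapement $z\in[0,x]$. The next stock is $f_n(z,w)\in[0,m]$, where $w$ is a shock in a measurable space. Throughout, $f_n$ is measurable in $w$ and is **continuous, nondecreasing and concave** in $z$.

After seeing $z$, nature chooses the law $Q$ of $w$ from a nonempty set $\mathcal Q_n$ and pays a penalty $\gamma_n(Q)\in[0,\infty)$, as in the variational preferences of [6].

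We speak of a *worst case problem* when every $Q$ is a point mass and $\gamma_n=0$. This is the game of [1]. A single law gives expected revenue, a general set gives a distributionally robust problem, and a relative entropy penalty gives the recursive entropic risk criterion.

### 2.1 Revenue and Costs

Let $K\ge0$ and $0<\alpha<1$, and let $g:(0,m]\to\mathbb R$ be nonincreasing. A harvest from $x$ down to $z<x$ earns $\int_z^x(p-g)-K$. We take $g$ right continuous on $(0,m)$ and left continuous at $m$. This changes no reward and does not increase $\tau$. Define

$$r=(p-g)^+,\qquad R(x)=\int_0^x r,\qquad \eta(x)=x\,r(x),\qquad L=\eta(m),$$

with $\eta(0)=0$. We assume $L>0$, since otherwise it is optimal never to harvest.

Let $x_0=\sup\{x:\eta(x)=0\}<m$ be the zero profit level. The function $R$ is convex and nondecreasing and vanishes on $[0,x_0]$. The function $\eta$ is strictly increasing on $[x_0,m]$.

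## 3 Main Results

### 3.1 Dynamic Programming

Starting from $C_0=0$, the dynamic programming equations are

$$V_n(z)=\alpha\inf_{Q\in\mathcal Q_n}\Bigl\{\int C_{n-1}(f_n(z,w))\,Q(dw)+\gamma_n(Q)\Bigr\},\qquad P_n=V_n-R,\tag{2}$$

$$C_n(x)=R(x)+\sup_{0\le z\le x}\bigl\{P_n(z)-K\mathbf 1_{z<x}\bigr\}.\tag{3}$$

As usual, a policy is *optimal* if it attains the supremum in (3) at every stage and stock. It is an *$(S-s)$ policy* if there are $0\le S_n\le s_n\le m$ such that it chooses $z=x$ for $x\le s_n$ and $z=S_n$ for $x>s_n$.

Using $r$ in place of $p-g$ is harmless. Indeed,

$$C_n(x)=\max\Bigl\{V_n(x),\ R(x)+\sup_{z\le x}P_n(z)-K\Bigr\},$$

so all $V_n$ and $C_n$ are nondecreasing by induction. A harvest ending below $x_0$ is therefore no better than choosing $z=\min(x,x_0)$. Only such harvests have their rewards changed by the truncation, and those rewards can only increase. By induction the two models have the same values, and every optimal action of the original model is optimal in (3). Conversely, the optimal policies that we construct have $S_n\ge x_0$, so they are optimal in the original model.

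For a continuous function $P$, put

$$D_P(x)=\max_{z\le x}P(z)-P(x).$$

With $n$ periods left, harvesting at $x$ is strictly better than waiting if $D_{P_n}(x)>K$, and strictly worse if $D_{P_n}(x)<K$.

### 3.2 Preliminaries on Relative K-concavity

For $\theta\in[0,L]$ and $t\in[0,1]$, let

$$\xi(\theta)=\sup\{x\in[0,m]:\eta(x)\le\theta\},\qquad \Psi_t(\theta)=R(\xi(\theta))-R(t\xi(\theta)).$$

Thus $\Psi_t(\theta)$ is the revenue from leaving a fraction $t$ of the stock at which $xR'(x)=\theta$. For $k=1,2$, define the *defects*

$$\Delta_k(\alpha)=\sup\Bigl\{\Psi_t\Bigl(\sum_{i=1}^k\beta_i\theta_i\Bigr)-\sum_{i=1}^k\beta_i\Psi_t(\theta_i)\Bigr\}.\tag{4}$$

The supremum is over $t\in[0,1]$, $\theta_i\in[0,L]$ and $\beta_i\ge0$ with $\sum_i\beta_i\le\alpha$. The defects do not depend on the growth law or on $K$.

**Lemma 1.** *The functions $\Psi_t$ have the following properties.*

(a) *$\Psi_t$ is continuous and nondecreasing, $\Psi_t(0)=0$, and $\Psi_t(\eta(x))=R(x)-R(tx)$.*

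(b) *$\Psi_{1-\lambda(1-t)}(\theta)\ge\lambda\Psi_t(\theta)$ for $\lambda\in[0,1]$.*

(c) *$(1-t)\theta-\tau\le\Psi_t(\theta)\le(1-t)\theta$. Consequently $0\le\Delta_1(\alpha)\le\Delta_2(\alpha)\le\alpha\tau$.*

(d) *For every positive measure $\mu$ on $[0,L]$ of mass at most $\alpha$,*
$$\Psi_t\Bigl(\int\theta\,d\mu\Bigr)\le\int\Psi_t\,d\mu+\Delta_2(\alpha).$$
*If $\mu$ is concentrated at one point, $\Delta_2$ may be replaced by $\Delta_1$.*

*Proof.* (a) Since $\eta$ is strictly increasing on $[x_0,m]$, its generalized inverse $\xi$ is continuous and nondecreasing, and $\xi(\eta(x))=\max(x,x_0)$. Moreover, $R(x)-R(tx)=\int_t^1x\,r(vx)\,dv$ is nondecreasing in $x$ and vanishes for $x\le x_0$.

(b) The map $t\mapsto\Psi_t(\theta)$ is concave and vanishes at $t=1$.

(c) The case $\theta=0$ is clear. Otherwise $x=\xi(\theta)>0$ and $r(x-)\le\theta/x\le r(x)\le r(m)$. Hence

$$0\le(1-t)\theta-\Psi_t(\theta)=\int_{tx}^x\Bigl(\frac\theta x-r(v)\Bigr)dv\le\int_0^m\bigl(r(m)-r(v)\bigr)dv\le\tau.$$

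Substituting these bounds in (4) gives $\Delta_2\le\alpha\tau$. The inequalities $0\le\Delta_1\le\Delta_2$ follow by setting weights equal to zero.

(d) Let $\mu$ have mass $\beta>0$. The point $\beta^{-1}(\int\theta\,d\mu,\int\Psi_t\,d\mu)$ lies in the convex hull of the graph of $\Psi_t$, a compact planar set. The lowest point of the hull with the same abscissa is a boundary point, so it is a convex combination of two points of the graph. Apply (4) to those two points, with their weights multiplied by $\beta$. The last assertion is the definition of $\Delta_1$. $\square$

For a function $U$, write $\theta_U(y)=y\,D^+U(y)$, where $D^+$ is the upper right Dini derivative.

**Definition 1.** *Let $\kappa\ge0$. A continuous nondecreasing function $U:[0,m]\to\mathbb R$ is $\kappa$-concave relative to $R$, written $U\in\mathcal F_\kappa$, if for all $y\in(0,m)$ and $t\in[0,1]$,*

$$\theta_U(y)\le L\qquad\text{and}\qquad U(y)-U(ty)\ge\Psi_t(\theta_U(y))-\kappa.\tag{5}$$

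When $R$ is linear, $\Psi_t(\theta)=(1-t)\theta$, and the second inequality is the concave form of Scarf's condition.

We will use a mean value inequality. If $U$ is continuous and $0<a<b\le m$, there are $y_1,y_2\in[a,b)$ with

$$\theta_U(y_1)\le\frac{U(b)-U(a)}{\log(b/a)}\le\theta_U(y_2).\tag{6}$$

To see this, call the quotient $\sigma$. The function $U-\sigma\log$ has equal values at $a$ and $b$, so its maximum and minimum over $[a,b]$ are both attained in $[a,b)$. Take these points as $y_1$ and $y_2$. In particular, every $U\in\mathcal F_\kappa$, including $R\in\mathcal F_0$, satisfies

$$0\le U(b)-U(a)\le L\log(b/a).\tag{7}$$

The next three lemmas follow the three operations in (2) and (3): growth, nature's choice and the manager's choice.

**Lemma 2.** *Let $U\in\mathcal F_K$, let $f$ be a growth law as in Section 2, and put $V(z)=\alpha\int U(f(z,w))\,Q(dw)$. Then $V\in\mathcal F_{\alpha K+\Delta_2(\alpha)}$. If $Q$ is a point mass, then $V\in\mathcal F_{\alpha K+\Delta_1(\alpha)}$.*

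*Proof.* The function $V$ is nondecreasing, and it is continuous by dominated convergence. Fix $y\in(0,m)$ and write $Y_w=f(y,w)$.

If the right derivative $f'_+(y,w)$ is zero, then $f(\cdot,w)$ is constant on $[y,m]$, and we set $\lambda_w=\theta_w=0$. Otherwise $0<Y_w<m$, and we set

$$\lambda_w=\frac{y\,f'_+(y,w)}{Y_w},\qquad\theta_w=\theta_U(Y_w).$$

These quantities are measurable in $w$. Concavity and $f(0,w)\ge0$ give $0\le\lambda_w\le1$. Let $\mu$ be the image of the measure $\alpha\lambda_wQ(dw)$ under $w\mapsto\theta_w$. Its mass is at most $\alpha$.

We first bound the slope of $V$. Factoring the difference quotient gives $\theta_{U\circ f(\cdot,w)}(y)\le\lambda_w\theta_w$. For $y'>y$ we have $f(y',w)\le(y'/y)Y_w$, so by (7) the right difference quotients of $U\circ f(\cdot,w)$ at $y$ lie in $[0,L/y]$. The reverse Fatou lemma yields

$$\theta_V(y)\le\int\theta\,d\mu\le L.\tag{8}$$

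Next we bound its increments. The tangent line at $y$ gives $f(ty,w)\le(1-\lambda_w(1-t))Y_w$. By monotonicity, (5) and Lemma 1(b),

$$U(Y_w)-U(f(ty,w))\ge\lambda_w\Psi_t(\theta_w)-K.$$

When $\lambda_w=0$, this follows from monotonicity alone. Integrating, and then using Lemma 1(d) and (8), we obtain

$$V(y)-V(ty)\ge\int\Psi_t\,d\mu-\alpha K\ge\Psi_t(\theta_V(y))-\Delta_2(\alpha)-\alpha K.$$

If $Q$ is a point mass, $\mu$ is concentrated at one point and $\Delta_1$ suffices. $\square$

**Lemma 3.** *The class $\mathcal F_\kappa$ is closed under adding constants, under real valued pointwise infima of arbitrary families, and under uniform limits.*

*Proof.* The first claim is clear. Let $V=\inf_iU_i$ with $U_i\in\mathcal F_\kappa$. Then $V$ is nondecreasing and satisfies (7), so it is continuous on $(0,m]$ and $\theta_V\le L$. Being upper semicontinuous and nondecreasing, it is also continuous at $0$.

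Fix $y$ and $t$. If $\theta_V(y)=0$, then (5) follows from monotonicity. Otherwise take $0\le\theta<\theta_V(y)$. There are points $b>y$ arbitrarily close to $y$ with $V(y)<V(b)-\theta\log(b/y)$. For each such $b$, choose a member $U$ of the family with

$$U(y)<V(b)-\theta\log(b/y).$$

Since $U(b)\ge V(b)$, (6) gives $y'\in[y,b)$ with $\theta_U(y')\ge\theta$. By (5) and (7),

$$V(ty)\le U(ty')\le U(y')-\Psi_t(\theta)+\kappa\le V(b)+L\log(b/y)-\Psi_t(\theta)+\kappa.$$

Let $b\downarrow y$ and then $\theta\uparrow\theta_V(y)$ to obtain (5).

Finally, if $U_n\to V$ uniformly, then $V=\inf_n\bigl(U_n+\|U_n-V\|_\infty\bigr)$. $\square$

**Lemma 4.** *Let $V\in\mathcal F_K$ and $P=V-R$, and put*
$$C(x)=R(x)+\max_{z\le x}\{P(z)-K\mathbf 1_{z<x}\}.$$
*There are $x_0\le S\le s\le m$ such that the maximum is attained at $z=x$ for $x\le s$ and at $z=S$ for $x>s$. Moreover, $C\in\mathcal F_K$.*

*Proof.* Suppose that $y\in(0,m)$ and $D^+P(y)\ge0$. Then $\theta_V(y)\ge\eta(y)$, so (5) and Lemma 1(a) give $V(y)-V(ty)\ge R(y)-R(ty)-K$ for all $t$. Thus

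$$D^+P(y)\ge0\quad\Longrightarrow\quad D_P(y)\le K.\tag{9}$$

Now let $D_P(x)>K$, so that $x>0$, and let $x'>x$. If $P(x')\ge P(x)$, the minimum of $P$ over $[x,x']$ is attained at some $y\in[x,x')$. At that point $D^+P(y)\ge0$ and $D_P(y)\ge D_P(x)>K$, contradicting (9). Hence $P(x')<P(x)$, and so $D_P(x')>K$.

It follows that $\{D_P\le K\}$ is an interval $[0,s]$. Let $S$ be the largest maximizer of $P$. Then $S\le s$ because $D_P(S)=0$, and $S\ge x_0$ because $P=V$ is nondecreasing on $[0,x_0]$. This proves the first assertion.

The function $C=V+(D_P-K)^+$ is continuous. It equals $V$ on $[0,s]$ and, if $s<m$, it equals $R+P(S)-K$ on $[s,m]$. So it is nondecreasing, and it inherits (5) from $V$ at every $y<s$.

For $y\in(0,m)$ with $y\ge s$, we have $\theta_C(y)=\eta(y)\le L$. Since $C\le R+P(S)$ everywhere,

$$C(y)-C(ty)\ge R(y)-R(ty)-K=\Psi_t(\theta_C(y))-K.\qquad\square$$

### 3.3 Optimality of (S−s) Policies

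Discounting reduces the slack in (5) from $K$ to $\alpha K$, and growth adds at most the defect. The induction closes whenever the total is at most $K$.

**Theorem 1.** *Let $k=1$ for a worst case problem and $k=2$ for any other problem of Section 2. Suppose that*

$$\Delta_k(\alpha)\le(1-\alpha)K.\tag{10}$$

*Then $V_n,C_n\in\mathcal F_K$ for all $n\ge1$, and an $(S-s)$ policy is optimal for every finite horizon. If the data do not depend on $n$, a stationary $(S-s)$ policy is optimal for the infinite horizon. Condition (10) holds whenever $\tau\le K(1-\alpha)/\alpha$.*

*Proof.* We have $C_0=0\in\mathcal F_K$. Assume $C_{n-1}\in\mathcal F_K$. By Lemma 2 and (10), the function $\alpha\int C_{n-1}(f_n(\cdot,w))\,Q(dw)$ belongs to $\mathcal F_K$ for each $Q\in\mathcal Q_n$. Lemma 3 gives $V_n\in\mathcal F_K$. Lemma 4 then supplies $S_n$ and $s_n$ and shows that $C_n\in\mathcal F_K$.

For stationary data, (2) and (3) define an $\alpha$-contraction in the supremum norm on bounded nondecreasing functions. Hence $C_n$ and $V_n$ converge uniformly to the solution $(C,V)$ of the infinite horizon equations. By Lemma 3, $V\in\mathcal F_K$, and Lemma 4 supplies a stationary $(S-s)$ rule attaining the maximum.

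The last assertion follows from Lemma 1(c). $\square$

**Remark.** The $K$-concavity conclusions of [1] are also recovered under (1). Let $x<y<y+b\le m$, and let $\sigma$ be the slope of the chord of $C_n$ over $[y,y+b]$. Choose $y'\in[y,y+b)$ minimizing $C_n(v)-\sigma v$ on that interval. Then $D^+C_n(y')\ge\sigma$, so (5) and Lemma 1(c) give

$$C_n(x)\le C_n(y')-\sigma(y'-x)+K+\tau\le C_n(y)-\sigma(y-x)+K+\tau.$$

Thus $\alpha C_n$, the value function in the normalization of [1], is $\alpha(K+\tau)$-concave and hence $K$-concave. In the worst case problem the same follows for $P_n$. This is because $K$-concavity of a nondecreasing function survives composition with nondecreasing concave maps, minimization, and subtraction of a convex function [1, Lemma 1].

## 4 Necessity and Sharpness

We now fix $p$, $g$ and $m$ and let the remaining data vary. For $u<\log m$, put

$$\rho(u)=R(e^u),\qquad\chi(u)=\eta(e^u),\qquad J=(\log x_0,\log m),$$

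with $\log0=-\infty$. The function $\chi$ is the right derivative of $\rho$. It is positive on $J$ and vanishes for $u<\log x_0$. The two relevant conditions are:

**(A)** $\log\chi$ is concave on $J$.

**(B)** $\eta(x_0)=0$, and $\chi$ has a positive continuous derivative on $J$ with $\log\chi'$ concave.

We use a standard property of log-concave functions [4]. If $\phi$ is positive and log-concave on $J$ and is extended by zero to the left, then $\phi(u-v)/\phi(u)$ is nondecreasing in $u\in J$ for each $v\ge0$.

### 4.1 Two-Period Test Problems

A *test problem* has horizon two, growth $f(z,w)=\min(wz,m)$, and expected revenue as its criterion. The shock equals $w_i>0$ with probability $\beta_i/\alpha$ for $i=1,2$, where $\alpha=\beta_1+\beta_2$. If there is only one shock value, the problem is *deterministic*, and it is also a worst case problem.

With set-up cost $K$ we have $C_1=(R-K)^+$, so $P_2$ equals

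$$P^K(z)=\sum_i\beta_i\bigl(R(\min(w_iz,m))-K\bigr)^+-R(z).$$

Write $D_K$ for $D_{P^K}$. We have $\|P^K-P^{K'}\|_\infty\le|K-K'|$. Also $D_K\le R$, because $P^K+R$ is nondecreasing.

We say that the problem *fails* if there are $y<y'$ with $D_K(y)>K>D_K(y')$. An optimal policy must then harvest at $y$ and wait at the larger stock $y'$, so no $(S-s)$ policy is optimal.

**Lemma 5.** *Let $y\in(0,m)$ satisfy $w_iy<m$ for each $i$, and let $P^0$ be strictly increasing on some interval $[y,y']$. Suppose that*

$$0\le K_0<K_1\le\min_iR(w_iy),\qquad D_{K_0}(y)>K_0,\qquad D_{K_1}(y)\le K_1.$$

*Then the test problem fails for some $K\in(K_0,K_1)$.*

*Proof.* Let $\varepsilon=P^0(y')-P^0(y)>0$. For $K\le K_1$ we have $P^K=P^0-\alpha K$ on $[y,y']$, and hence $D_K(y')=(D_K(y)-\varepsilon)^+$. By continuity, some $K\in(K_0,K_1)$ satisfies $0<D_K(y)-K<\varepsilon$. For this $K$ we have $D_K(y)>K>D_K(y')$. $\square$

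### 4.2 The Worst Case Game

Let $K^*(\alpha)$ be the supremum of the set-up costs for which some finite horizon worst case problem, with discount factor at most $\alpha$, has no optimal $(S-s)$ policy. We put $\sup\emptyset=0$.

**Theorem 2.**

(i) *For every $\alpha\in(0,1)$,*
$$\Delta_1(\alpha)\le K^*(\alpha)\le\frac{\Delta_1(\alpha)}{1-\alpha}.$$
*For every $\alpha$, the upper bound is attained by some cost with $\Delta_1(\alpha)=\Delta_2(\alpha)>0$.*

(ii) *Every worst case problem, for all growth laws, discount factors, set-up costs $K\ge0$ and horizons, has an optimal $(S-s)$ policy if and only if (A) holds. If (A) does not hold, some deterministic test problem with $K>0$ fails.*

*Proof.* (i) The upper bound follows from Theorem 1, since $\Delta_1(\alpha)/(1-\alpha)$ is nondecreasing in $\alpha$.

For the lower bound, let $0\le K_0<\Delta_1(\alpha)$. By continuity there are $t$, $\beta\in(0,\alpha]$ and $\theta\in(0,L)$ with $\Psi_t(\beta\theta)-\beta\Psi_t(\theta)>K_0$. Put $Y=\xi(\theta)$. Then $Y<m$ and $\eta(Y)\ge\theta$. Choose $y\in(x_0,\xi(\beta\theta))$ so close to $\xi(\beta\theta)$ that

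$$R(y)-R(ty)-\beta\bigl(R(Y)-R(tY)\bigr)>K_0.\tag{11}$$

Then $y<Y$ and $\eta(y)<\beta\theta\le\beta\eta(Y)$.

Consider the deterministic test problem with discount factor $\beta$ and $w=Y/y$. The right derivative of $P^0$ is right continuous at $y$, where it equals $(\beta\eta(Y)-\eta(y))/y>0$. So $P^0$ is strictly increasing just to the right of $y$. Since $(\cdot-K_0)^+$ is $1$-Lipschitz, (11) gives

$$D_{K_0}(y)\ge P^{K_0}(ty)-P^{K_0}(y)>K_0.$$

As $D_K\le R$, Lemma 5 applies with $K_1=R(y)$. The problem fails for some $K>K_0$, which proves the lower bound.

For attainment, take $m=2$, $1<p<1/\alpha$ and $g=(p-1)\mathbf 1_{x<1}$, so that $\tau=p-1$. Given $0\le K_0<\alpha\tau/(1-\alpha)$, choose $y$ with

$$\alpha+(1-\alpha)K_0<y<\alpha p<1.$$

In the deterministic test problem with discount factor $\alpha$ and $w=1/y$, the slope of $P^0$ just to the right of $y$ is $\alpha p/y-1>0$. Moreover,

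$$D_{K_0}(y)\ge P^{K_0}(0)-P^{K_0}(y)=y-\alpha(1-K_0)>K_0.$$

Lemma 5, with $K_1=R(y)$, shows that $K^*(\alpha)\ge\alpha\tau/(1-\alpha)$. Together with the upper bound and Lemma 1(c), this gives $(1-\alpha)K^*=\Delta_1=\Delta_2=\alpha\tau$.

(ii) By (4), $\Delta_1(\alpha)=0$ for all $\alpha<1$ if and only if

$$\theta\mapsto\Psi_t(\theta)/\theta\ \text{ is nondecreasing on }(0,L]\text{ for every }t.\tag{12}$$

If (12) holds, Theorem 1 applies to every worst case problem. If it does not, the proof of (i) with $K_0=0$ produces a failing deterministic test problem. It remains to show that (12) is equivalent to (A). For $u\in J$ and $t=e^{-a}$, where $0\le a\le\infty$,

$$\frac{\Psi_t(\chi(u))}{\chi(u)}=\int_0^a\frac{\chi(u-v)}{\chi(u)}\,dv.\tag{13}$$

Under (A), the right side is nondecreasing in $u$, and $\chi$ maps $J$ onto $(\eta(x_0),L)$. Since $\Psi_t$ is continuous and vanishes on $[0,\eta(x_0)]$, (12) follows.

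Conversely, assume (12). The case $t=0$ says that $\rho/\chi$ is nondecreasing on $J$. Thus, for $u<u'$ in $J$,

$$0\le\log\chi(u')-\log\chi(u)\le\log\rho(u')-\log\rho(u),$$

so $\log\chi$ is locally Lipschitz. At each point of differentiability, the right side of (13) equals

$$a-\frac{a^2}{2}\,\frac{\chi'(u)}{\chi(u)}+o(a^2)\qquad(a\downarrow0).$$

Comparing two such points shows that $\chi'/\chi$ is nonincreasing on a set of full measure. Hence $\log\chi$ is concave. $\square$

### 4.3 General Criteria

Averaging over shocks moves the log-concavity requirement from $\chi$ to its derivative.

**Theorem 3.** *Every problem of Section 2, for all growth laws, sets $\mathcal Q_n$, penalties, discount factors, set-up costs $K\ge0$ and horizons, has an optimal $(S-s)$ policy if and only if (B) holds. If (B) does not hold, some test problem with $K>0$ fails. In particular, (B) is also necessary and sufficient within the class of expected revenue problems.*

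*Proof.* Assume (B). Then $\chi$ is continuous on $(-\infty,\log m)$ and maps $J$ onto $(0,L)$. For $t=e^{-a}$, differentiating $\Psi_t(\chi(u))=\rho(u)-\rho(u-a)$ gives

$$\Psi_t'(\chi(u))=\frac{\chi(u)-\chi(u-a)}{\chi'(u)}=\int_0^a\frac{\chi'(u-v)}{\chi'(u)}\,dv.$$

This is nondecreasing in $u$. So $\Psi_t$ is convex, and since $\Psi_t(0)=0$ we get $\Delta_2(\alpha)=0$ for all $\alpha$. Theorem 1 applies to every problem.

Now assume that no test problem with $K>0$ fails. By Theorem 2, (A) holds. We derive (B) in three steps.

*Step 1: $\eta(x_0)=0$.* Suppose instead that $j=\eta(x_0)>0$, and put $u_0=\log x_0$. Fix $u_2\in J$ and let $\beta_1=1-j/\chi(u_2)>0$. Choose $\beta_2>0$ slightly below $j/\chi(u_2)$, so that

$$\beta_1+\beta_2<1,\qquad-\beta_1j<\beta_2\chi(u_2)-j<0.$$

By right continuity, there are $\ell,\sigma>0$ with $u_2+\ell<\log m$ and

$$\sigma-\beta_1j\le\beta_2\chi(u_2+v)-\chi(u_0+v)<0\qquad(0\le v\le\ell).$$

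Choose $\varepsilon\in(0,\ell)$ with $j\varepsilon<\sigma(\ell-\varepsilon)$, and take $w_1=e^{-\varepsilon}$ and $w_2=e^{u_2-u_0}$.

The function $\varphi(v)=P^0(x_0e^v)$ is nondecreasing for $v\le0$. On $[0,\ell)$ its right derivative is

$$\beta_1\chi(u_0+v-\varepsilon)+\beta_2\chi(u_2+v)-\chi(u_0+v).$$

This lies in $[-j,0)$ for $v<\varepsilon$ and is at least $\sigma$ for $v\ge\varepsilon$. Hence

$$\varphi(\varepsilon)<\varphi(0)=\max_{v\le\varepsilon}\varphi(v)<\varphi(\ell).$$

Put $y=x_0e^\varepsilon$. Since $P^K\to P^0$ uniformly, for small $K>0$ we have $D_K(y)>K$, while a global maximizer $y'$ of $P^K$ lies to the right of $y$. Then $D_K(y')=0<K$, so the test problem fails. This is a contradiction.

*Step 2: $\chi'$ is locally a concave function of $\chi$.* By (A), $\chi$ is locally Lipschitz on $J$ and is differentiable on a set $J'\subseteq J$ with countable complement. The ratio $\chi'_+/\chi$ is nonincreasing, and it is at least $1$ because $r$ is nondecreasing. By Step 1, $\chi$ is a homeomorphism from $J$ onto $(0,L)$. The right derivative of $\Psi_0$ at $\chi(u)$ is $\chi(u)/\chi'_+(u)$, so $\Psi_0$ is convex on $[0,L]$.

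Fix $u^*\in J$ and put $K_1=\rho(u^*)/2>0$. Choose an open interval $I\subseteq J$ containing $u^*$, of length at most $K_1/L$, on which $\rho\ge K_1$. Take $u_1<u<u_2$ in $I\cap J'$, and write

$$\chi(u)=q_1\chi(u_1)+q_2\chi(u_2),\qquad q_1,q_2>0,\quad q_1+q_2=1.$$

We claim that

$$\chi'(u)\ge q_1\chi'(u_1)+q_2\chi'(u_2).\tag{14}$$

Suppose not, and set $\beta_1=q_1-\varepsilon\chi(u_2)$ and $\beta_2=q_2+\varepsilon\chi(u_1)$. For small $\varepsilon>0$ these weights are positive, their sum $\alpha$ is less than $1$, and

$$\sum_i\beta_i\chi(u_i)=\chi(u),\qquad\sum_i\beta_i\chi'(u_i)>\chi'(u).\tag{15}$$

Take $y=e^u$ and $w_i=e^{u_i-u}$. Near $u$, the derivative of $v\mapsto P^0(e^v)$ is $\sum_i\beta_i\chi(v+u_i-u)-\chi(v)$. By (15), it is negative just to the left of $u$ and positive just to the right. Thus $D_0(y)>0$, and $P^0$ is strictly increasing just to the right of $y$.

Since $\log w_i\le K_1/L$, (7) gives $R(\min(w_iz,m))\le R(z)+K_1$. Therefore $P^{K_1}\le(\alpha-1)R\le0$ everywhere. On the other hand, convexity of $\Psi_0$, the equality $\Psi_0(0)=0$ and (15) give

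$$P^{K_1}(y)=\sum_i\beta_i\Psi_0(\chi(u_i))-\Psi_0(\chi(u))-\alpha K_1\ge-\alpha K_1.$$

So $D_{K_1}(y)\le K_1$. Lemma 5, with $K_0=0$, produces a failing test problem. This contradiction proves (14).

*Step 3: regularity.* Define $\Gamma(\chi(u))=\chi'(u)$ on the dense subset $\chi(J')$ of $(0,L)$. By (14), $\Gamma$ locally satisfies the three point concavity inequality on this set. It therefore extends to a continuous function on $(0,L)$ that is locally concave, and hence concave.

The function $\chi$ is locally Lipschitz and $\chi'=\Gamma\circ\chi$ almost everywhere. So $\chi$ is continuously differentiable on $J$, with $\chi'=\Gamma\circ\chi\ge\chi>0$. The right derivative of $\log\chi'$ is $\Gamma'_+(\chi(u))$, which is nonincreasing in $u$. Hence $\log\chi'$ is concave, and (B) holds. $\square$

## 5 Case Study: Power Costs and the Pacific Halibut

Both conditions are easy to check for the power law costs used in fisheries.

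**Corollary 1.** *Let $g(x)=cx^{-b}$, with $b,c>0$ and $g(m)<p$.*

(i) *For every $b$, every worst case problem has an optimal $(S-s)$ policy.*

(ii) *If $b\le1$, every problem of Section 2 has an optimal $(S-s)$ policy.*

(iii) *If $b>1$, some two-period expected revenue problem with $K>0$ has no optimal $(S-s)$ policy.*

*Proof.* Here $\eta(x_0)=0$, and on $J$,

$$\log\chi(u)=u+\log\bigl(p-ce^{-bu}\bigr),\qquad\log\chi'(u)=u+\log\bigl(p-(1-b)ce^{-bu}\bigr).$$

The second derivative of $\log(p-ae^{-bu})$ is $-ab^2pe^{-bu}/(p-ae^{-bu})^2$, which has the sign of $-a$. So (A) always holds, and (B) holds exactly when $b\le1$. Apply Theorems 2 and 3. $\square$

The halibut model of [1], with stock measured in millions of pounds, has

$$f(z,w)=0.85\,z+w\,\frac{0.543365\,z}{1+z/196.3923},\qquad w\in[0.89,\,1.06].$$

These maps are increasing and concave, and they send $[0,560]$ into itself, so we take $m=560$. The cost is a power law with $b=2.55465$ and $c\approx2.2027\times10^{11}$. The other parameters are $p=4.3\times10^6$, $K=5\times10^6$ and $\alpha=1/1.05$.

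Condition (1) would require $\tau<2.5\times10^5$, whereas $\tau=\infty$. Capping $g$ at $p$ below the zero profit level $x_0\approx69.7$ does not help. One still has

$$\tau\ge x_0\bigl(p-g(m)\bigr)>2.9\times10^8,$$

which is too large by a factor of more than a thousand. In contrast, $\Delta_1(\alpha)=0$.

Corollary 1 therefore proves the $(S-s)$ structure found numerically in [1]. The structure persists for every set-up cost, discount factor and horizon, including the infinite horizon.

## 6 Conclusions

Measuring $K$-concavity relative to the revenue function removes the need for an almost constant marginal cost. The costs that guarantee optimal $(S-s)$ policies, for all concave nondecreasing growth laws and all set-up costs and discount factors, are exactly those satisfying (A) in the worst case game and (B) under general criteria. The halibut cost satisfies the first condition but not the second, so the two criteria differ in the policy structure that they guarantee.

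The necessity results concern guarantees over all growth laws. A particular fishery may still have an optimal $(S-s)$ policy when its cost violates these conditions. For such costs, Theorem 2 locates the critical set-up cost in the worst case game within a factor $1/(1-\alpha)$. We leave open its exact value, and a quantitative lower bound for expected revenue.
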